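# Convex Hulls of the Branch Flow Equations for a Bus, a Complete Branch and an Entire Network

Claude

*Autonomous unpublished manuscript*

*Abstract*—Li and Vittal found the convex hull of one quadratic equation of the branch flow model (BFM) under sending-end limits, and asked for the convex hull of the entire model. Their theorem is extended here in three steps. First, the joint convex hull of all quadratic equations of a network is given by an explicit second order cone (SOC) system of linear size. Second, the convex hull of a complete branch, with apparent power limits at both ends and arbitrary linear constraints, is shown to be SOC representable. Third, the convex hull of the entire model is characterized exactly by one voltage distribution per bus, for radial and meshed networks alike. This characterization gives SOC formulations of relative accuracy $\varepsilon$ with $O(\varepsilon^{-2})$ constraints per branch, whatever the topology. Three small cases show that the extensions are strict.

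## I. INTRODUCTION

Optimization problems in distribution systems are commonly built on the *DistFlow* form of the BFM [2], [3]. It has one non-convex equation per branch, and relaxing these equations to inequalities gives the standard SOC relaxation [3], [4]. A natural way to tighten it is to convexify larger parts of the model exactly.

Exact hulls are known for parts of a single branch. Li and Vittal [1] treat one equation with limits on the current, the sending-end voltage and the sending-end apparent power. Chen, Atamtürk and Oren [5] treat both voltage limits and angle limits; see also [6], [7]. Santana and Dey [8] prove that the hull of any one quadratic equation over a polytope is SOC representable. The hulls in [5] and [8] do not include apparent power limits, which are not polyhedral. At the network level, there are sign conditions for exactness of conic relaxations [9], [10]. There are also approximation schemes for trees and for bounded treewidth [11], [12], which allow injection constraints.

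The contributions of this paper are threefold:

1) The hull of all quadratic equations of a network, taken together, is obtained explicitly (Theorem 1). The set studied in [1] is the case of one branch. The relation between current and power ratings assumed in [1] is also removed.

2) The hull of a branch under the limits of [1] and [5] simultaneously, a receiving-end power limit and any further linear constraints is SOC representable (Theorem 2).

3) The hull of the entire model, which [1] names as its main open problem, is characterized exactly and approximated in polynomial size without any treewidth restriction (Theorem 3).

Several ideas are borrowed. The two-point distribution in Theorem 1 is a principal representation in the sense of moment theory [13]. Theorem 2 combines a decomposition of Tawarmalani and Richard [14], as used in [8], the extreme-point argument for reverse convex sets [15], and a theorem of Scheiderer [16]. Theorem 3 uses the monotone coupling argument of submodular optimization; see [17]. The new ingredient there is that the branch equations have the required exchange property.

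Section II contains the results and their proofs. Section III discusses their use and scope, and Section IV gives the examples.

## II. CONVEX HULLS OF AC POWER FLOW

### A. The Branch Flow Model

The symbols are listed in Table I. The model is

$$p_i+\mathrm{j}q_i=\sum_{k:\,ik\in L}S_{ik}-\sum_{h:\,hi\in L}(S_{hi}-z_{hi}\ell_{hi}),\tag{1a}$$

$$v_k=v_i-2\,\mathrm{Re}(z_{ik}^*S_{ik})+|z_{ik}|^2\ell_{ik},\tag{1b}$$

$$v_i\ell_{ik}=|S_{ik}|^2,\tag{1c}$$

subject to

$$0\le\ell_{ik}\le\bar\ell_{ik},\qquad \underline v_i\le v_i\le\bar v_i,\qquad |S_{ik}|\le\bar S_{ik},\tag{2}$$

where $\bar\ell_{ik},\underline v_i,\bar S_{ik}>0$. This is the system (1a)–(1d), (2) of [1] in complex notation. As in the question posed there, the injections are free and no angle condition is imposed around cycles. The feasible set of (1)–(2) is denoted by $\mathcal F$.

TABLE I
NOMENCLATURE

| Symbol | Quantity |
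|---|---|
| $L$ | Set of directed branches |
| $z_{ik}\neq0$ | Impedance of branch $ik$ |
| $S_{ik}=P_{ik}+\mathrm{j}Q_{ik}$ | Sending-end power flow |
| $p_i,q_i$ | Active and reactive injections |
| $v_i,\ell_{ik}$ | Squared voltage and current magnitudes |
| $CH(\cdot)$ | Convex hull |

A set is *SOC representable* if it is a projection of a set defined by finitely many linear and SOC constraints.

Reference [1] assumes the rating relation

$$\bar S_{ik}^2=\bar\ell_{ik}v_i^{nom},\qquad \underline v_i\le v_i^{nom}\le\bar v_i.\tag{3}$$

Its theorem states that, within (2), the hull of one equation (1c) in the variables $(S_{ik},\ell_{ik},v_i)$ is

$$|S_{ik}|^2\le v_i\ell_{ik},\qquad \bar v_i\ell_{ik}+\bar\ell_{ik}v_i\le\bar\ell_{ik}(\bar v_i+v_i^{nom}).\tag{4}$$

### B. The Joint Convex Hull of All Equations (1c)

Let $\Omega_i$ be the set defined by (1c) and (2) in the variables $v_i$ and $(S_{ik},\ell_{ik})$ of all branches leaving bus $i$. The set defined by all equations (1c) within (2) is $\prod_i\Omega_i$, and its hull is $\prod_iCH(\Omega_i)$. It therefore suffices to treat one bus.

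Let $\mathcal K=\{(v,s,\ell):v,\ell\ge0,\ s^2\le v\ell\}$ be the rotated second order cone, and let

$$C(v,c)=\{(S,\ell):|S|^2\le v\ell\le c^2\}.$$

For fixed $v>0$, this is the hull of $\{(S,\ell):|S|^2=v\ell\le c^2\}$, since a disc is the hull of its boundary.

Define $\Lambda(v,r,u)$ as the set of $(S,\ell)$ for which there are real numbers $s,v',s',\ell'$ with

$$|S|\le s\le r,\qquad \ell\le u,\tag{5a}$$

$$(v',s',\ell')\in\mathcal K,\qquad (v-v',s-s',\ell-\ell')\in\mathcal K,\tag{5b}$$

$$v'-s'\ge v-r,\qquad s'-\ell'\le r-u.\tag{5c}$$

These are linear and SOC constraints jointly in all variables, including $v,r,u$. They imply $|S|^2\le s^2\le v\ell$, and $\Lambda(v,r,u)$ grows with $r$.

**Proposition 1.**

(a) If $0<c\le v$ and $|S|^2=v\ell\le c^2$, then $(S,\ell)\in\Lambda(v,c,c^2/v)$.

(b) Let $0<c<t$, $0<\lambda<1$ and $(v,r,u)=(1-\lambda)(1,1,1)+\lambda(t,c,c^2/t)$. Then

$$\Lambda(v,r,u)\subseteq(1-\lambda)\,C(1,1)+\lambda\,C(t,c).$$

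**Proof.** (a) Take $s=|S|$ and $(v',s',\ell')=\theta(v,s,\ell)$, where $\theta=(v-c)/(v-s)\in[0,1]$, or $\theta=0$ if $c=v$. Then (5a) and (5b) hold. Also $v'-s'=v-c$ and $s'-\ell'=(v-c)s/v\le c-c^2/v$, which is (5c).

(b) Let (5) hold. It suffices to find $s_0\in[0,1]$ and $s_1\in[0,c]$ with

$$(1-\lambda)s_0+\lambda s_1=s,\qquad \ell_*:=(1-\lambda)s_0^2+\lambda s_1^2/t\le\ell.\tag{6}$$

Indeed, since $\ell_*\le\ell\le u$, there are then $\ell_0\in[s_0^2,1]$ and $\ell_1\in[s_1^2/t,c^2/t]$ with $(1-\lambda)\ell_0+\lambda\ell_1=\ell$. The required points are $(s_0S/s,\ell_0)$ and $(s_1S/s,\ell_1)$, where $S/s$ is read as $0$ if $s=0$.

Put $y=c/t<1$. If $s\le yv$, take $s_0=s/v$ and $s_1=st/v$. Then $\ell_*=s^2/v\le\ell$.

If $s>yv$, take $s_1=c$ and $s_0=\tau:=(s-\lambda c)/(1-\lambda)$. From $yv<s\le r$ it follows that $y<\tau\le1$. Put

$$\alpha=\frac{(1-\tau)^2}{(1-y)^2}\in[0,1],\qquad \beta=\tau^2-\alpha y^2\ge0.$$

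The linear function $J(v,s,\ell)=\ell-2\tau s+\tau^2v$ is nonnegative on $\mathcal K$. Comparing coefficients gives the identity

$$J(v',s',\ell')=\alpha(\ell'-2ys'+y^2v')+\beta(v'-s')-(1-\alpha)(s'-\ell').\tag{7}$$

The first term on the right is also nonnegative on $\mathcal K$. Note that $v-r=\lambda t(1-y)$ and $r-u=\lambda t(y-y^2)$. Hence (5b) and (5c) give

$$J(v,s,\ell)\ge J(v',s',\ell')\ge\lambda t\left[\beta(1-y)-(1-\alpha)(y-y^2)\right]=\lambda t(\tau-y)^2,$$

where the equality is (7) evaluated at $(1,y,y^2)$.

On the other hand, $(v,s,\ell_*)=(1-\lambda)(1,\tau,\tau^2)+\lambda t(1,y,y^2)$, so $J(v,s,\ell_*)=\lambda t(\tau-y)^2$. Thus $\ell\ge\ell_*$, and (6) holds. □

Under (3), divide $v_i,S_{ik},\ell_{ik}$ by $v_i^{nom},\bar S_{ik},\bar\ell_{ik}$, respectively, and drop the index $i$. For a bus with $d$ outgoing branches the set becomes

$$\Omega=\{(v,(S_k,\ell_k)_{k=1}^d):\ \underline v\le v\le\bar v,\ \ |S_k|^2=v\ell_k,\ \ \ell_k\le\min(1,1/v)\},$$

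with $\underline v\le1\le\bar v$.

**Theorem 1.** Under (3), a point belongs to $CH(\Omega)$ if and only if there is a scalar $u$ such that

$$\underline v\le v\le\bar v,\qquad u\le1,\qquad u\le1-\frac{v-1}{\bar v},\qquad (S_k,\ell_k)\in\Lambda(v,1,u)\quad(k=1,\dots,d).\tag{8}$$

This formulation has three cones per branch. For arbitrary ratings, $CH(\Omega_i)$ has an explicit SOC formulation of size $O(d^2)$.

**Proof.** Arbitrary ratings are treated in the Appendix. Let $\Omega'$ be the convex set defined by (8).

(i) $CH(\Omega)\subseteq\Omega'$. Consider a point of $\Omega$. If $v\le1$, take $u=1$, and for each branch take $s=|S_k|$ and $(v',s',\ell')=0$. If $v>1$, take $u=1/v$ and apply Proposition 1(a) with $c=1$. In this case $u=1-(v-1)/v\le1-(v-1)/\bar v$.

(ii) $CH(\Omega)\supseteq\Omega'$. At a fixed voltage, $\Omega$ is a product over the branches. So $CH(\Omega)$ contains the slice $\{v\}\times C(v,\min(\sqrt v,1))^d$ for every $v\in[\underline v,\bar v]$.

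Let (8) hold. If $uv\le1$, then $|S_k|^2\le v\ell_k\le\min(v,1)$, and the point lies in such a slice.

If $uv>1$, then $v>1$ and $1-u\ge(v-1)/\bar v>0$. Define

$$t=\frac{v-1}{1-u}\in(v,\bar v],\qquad \lambda=\frac{v-1}{t-1}\in(0,1).\tag{9}$$

Then $(v,1,u)=(1-\lambda)(1,1,1)+\lambda(t,1,1/t)$. Proposition 1(b) with $c=1$ applies to every branch, with the same $t$ and $\lambda$. The point is therefore a convex combination of two points, one in the slice at voltage $1$ and one in the slice at voltage $t$. □

### C. The Convex Hull of a Complete Branch

Let $x=(P,Q,\ell,v)$ collect the variables of one branch. The receiving-end quantities are

$$w=v-2\,\mathrm{Re}(z^*S)+|z|^2\ell,\qquad S^r=S-z\ell.$$

Put $W=v-z^*S$. This is the voltage product $V_iV_k^*$ used in [4], so its argument is the angle difference across the branch.

Let $\Pi\subset\mathbb R^4$ be any polytope on which $v>0$ and $w>0$. It can encode both voltage limits, the current limit, angle limits within $(-\pi/2,\pi/2)$, and bounds on active and reactive flows at either end. The complete branch is

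$$\mathcal B=\{x\in\Pi:\ v\ell=|S|^2,\ |S|\le\bar S,\ |S^r|\le\bar S^r\},\qquad \bar S,\bar S^r>0.$$

Two known facts are used:

- The closed convex hull of a semialgebraic subset of $\mathbb R^3$ of dimension at most one is SOC representable [16, Corollary 1.4].
- The convex hull of a finite union of compact SOC representable sets is SOC representable, with size linear in the total size of the pieces [18].

**Proposition 2.** Let $\Pi\subset\{v>0\}$ be a polytope and let $\rho_1,\rho_2,\bar S>0$. The convex hull of

$$A=\{x\in\Pi:\ v\ell=\rho_1P^2+\rho_2Q^2,\ |S|\le\bar S\}$$

is SOC representable.

**Proof.** The function $f(x)=(\rho_1P^2+\rho_2Q^2)/v-\ell$ is smooth and convex for $v>0$. Put $Z=\Pi\cap\{|S|\le\bar S\}$ and $N=Z\cap\{f\ge0\}$. As in [14],

$$CH(A)=CH(N)\cap\{f\le0\}.\tag{10}$$

The inclusion from left to right is clear. Conversely, let $x=\sum_j\lambda_jx_j$ be a convex combination of points of $N$. If $f(x)=0$, then $x\in A$. If $f(x)<0$, each segment $[x,x_j]\subseteq Z$ contains a point $y_j=x+t_j(x_j-x)\in A$ with $t_j>0$. Since $\sum_j(\lambda_j/t_j)(y_j-x)=0$, it follows that $x\in CH(A)$. This proves (10), so it suffices to represent $CH(N)$.

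Let $X\subseteq N$ be the set of extreme points of the compact set $CH(N)$. It is semialgebraic by the theorems of Carathéodory and Tarski–Seidenberg. For a face $F$ of $\Pi$, let $X_F$ be the part of $X$ in the relative interior of $F$. The claim is that

$$X_F\ne\emptyset\ \Longrightarrow\ \dim F\le3\ \text{ and }\ \dim X_F\le1.\tag{11}$$

This is clear if $\dim F\le1$, so let $\dim F\ge2$. Let $E$ be the direction space of $F$, and let $E_0\subseteq E$ consist of the directions with zero $P$ and $Q$ components. For $x\in X_F$, put $E(x)=E$ if $|S|<\bar S$ and $E(x)=E_0$ otherwise. Small moves from $x$ along $E(x)$ stay in $Z$.

- If $f(x)>0$, all these moves stay in $N$. Extremality forces $E(x)=\{0\}$.
- If $f(x)=0$, the moves orthogonal to $\nabla f(x)$ stay in $N$ by convexity. Extremality forces $\dim E(x)\le1$.

In both cases $E(x)\ne E$. Hence $|S|=\bar S$ and $\dim F\le\dim E_0+2\le3$.

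If some $x\in X_F$ has $f(x)>0$, then $E_0=\{0\}$. The map $x\mapsto S$ then sends $X_F$ injectively into a circle, so $\dim X_F\le1$. Otherwise $X_F$ lies on the surface

$$(\bar S\cos\phi,\ \bar S\sin\phi,\ g(\phi)/v,\ v),\qquad g(\phi)=\bar S^2(\rho_1\cos^2\phi+\rho_2\sin^2\phi),\quad v>0.$$

These four analytic functions of $(\phi,v)$ and the constant $1$ are linearly independent. A hyperplane containing $F$ therefore contains no open piece of the surface, and again $\dim X_F\le1$. This proves (11).

By (11) and the first fact, the hull of the closure of each $X_F$ is SOC representable. The hull of the union of these finitely many compact sets is $CH(N)$, and the second fact applies. □

**Theorem 2.** $CH(\mathcal B)$ is SOC representable for every $\Pi$, $z$, $\bar S$ and $\bar S^r$ as above.

**Proof.** The map $(S,\ell,v)\mapsto(S^r,\ell,w)$ is a linear bijection, and expansion gives $w\ell-|S^r|^2=v\ell-|S|^2$. When the branch equation holds, the two power limits therefore read $v\ell\le\bar S^2$ and $w\ell\le(\bar S^r)^2$.

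Split $\Pi$ by the hyperplane $v/\bar S^2=w/(\bar S^r)^2$. On each side one limit implies the other. Proposition 2 with $\rho_1=\rho_2=1$ applies to one side in the coordinates $(S,\ell,v)$ and to the other in the coordinates $(S^r,\ell,w)$. The hull of the union of the two resulting sets is $CH(\mathcal B)$. □

### D. The Convex Hull of the Entire Model

The network may now have any topology. It is assumed that

$$|z_{ik}|^2\bar\ell_{ik}\le\underline v_i\qquad(ik\in L).\tag{12}$$

This only says that the voltage across a branch at rated current does not exceed the lowest sending-end voltage.

The solutions of the linear equations (1a)–(1b) are parametrized linearly and bijectively by the $v_i$ and $W_{ik}=v_i-z_{ik}^*S_{ik}$. In these coordinates,

$$m_{ik}:=|z_{ik}|^2\ell_{ik}=v_i+v_k-2\,\mathrm{Re}\,W_{ik},\qquad v_iv_k-|W_{ik}|^2=|z_{ik}|^2\left(v_i\ell_{ik}-|S_{ik}|^2\right).$$

Put $M_{ik}(v)=|z_{ik}|^2\min(\bar\ell_{ik},\bar S_{ik}^2/v)$. Then $\mathcal F$ is described by the voltage limits, $|W_{ik}|^2=v_iv_k$ and $m_{ik}\le M_{ik}(v_i)$. For fixed end voltages $(v,w)$, the feasible values of $W_{ik}$ form a possibly empty circular arc. Its hull is

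$$D_{ik}(v,w)=\{W:\ |W|\le\sqrt{vw},\ \ 2\,\mathrm{Re}\,W\ge v+w-M_{ik}(v)\}.$$

Since the hull of a product is the product of the hulls, the following holds.

(∗) A point that satisfies the voltage limits and $W_{ik}\in D_{ik}(v_i,v_k)$ for all $ik$ is a convex combination of points of $\mathcal F$ with the same voltages.

The next proposition is the exchange property. The branch index is omitted.

**Proposition 3.** Let $v_1<v_2$ and $w_1<w_2$ lie within the sending-end and receiving-end voltage limits, respectively. If $D(v_1,w_2)$ and $D(v_2,w_1)$ are nonempty, then

$$D(v_1,w_2)+D(v_2,w_1)\subseteq D(v_1,w_1)+D(v_2,w_2).$$

**Proof.** By (12), $M=M(v)\le v$. The set $D(v,w)$ is nonempty exactly when

$$\sqrt v-\sqrt M\le\sqrt w\le\sqrt v+\sqrt M.\tag{13}$$

The left side increases with $v$ because $M$ is nonincreasing. The right side is nondecreasing: this is clear where $M$ is constant, and where $vM$ is constant its derivative is $(1-\sqrt{M/v})/(2\sqrt v)\ge0$. Hence (13) holds on all of $[v_1,v_2]\times[w_1,w_2]$, with strict inequalities when $w_1<w<w_2$.

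Put $a=(v+w-M)/2>0$ and $b=\sqrt{vw-a^2}$. The end points of the arc are $a\pm\mathrm{j}b$, and $b>0$ when $w_1<w<w_2$. All four sets are compact, convex and symmetric about the real axis. It therefore suffices to compare their support functions in the directions $e^{\mathrm{j}\psi}$, $0\le\psi\le\pi$. For fixed $\psi$, the support function of $D(v,w)$ is

$$h(v,w)=\begin{cases}\sqrt{vw},&\sqrt{vw}\cos\psi\ge a,\\ a\cos\psi+b\sin\psi,&\text{otherwise}.\end{cases}$$

It is continuous on the rectangle. For $w_1<w<w_2$, the two cases give, respectively,

$$2\,\partial_wh=\sqrt{v/w}\qquad\text{and}\qquad 2\,\partial_wh=\cos\psi+\frac{v-a}{b}\sin\psi.\tag{14}$$

Where the cases meet, $a=\sqrt{vw}\cos\psi$ and $b=\sqrt{vw}\sin\psi$, and the two expressions agree. So $\partial_wh$ exists and is continuous.

The first expression in (14) increases with $v$. For the second, the identity $(v-a)^2+b^2=vM$ gives

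$$\frac{v-a}{b}=\frac{\xi}{\sqrt{1-\xi^2}},\qquad \xi=\frac{v+M-w}{2\sqrt{vM}}.$$

Where $M$ is constant, $\partial_v\xi$ has the sign of $v-M+w>0$. Where $vM$ is constant, it has the sign of $1-M/v\ge0$. So the second expression is also nondecreasing in $v$.

For fixed $w$, the two cases split $[v_1,v_2]$ into finitely many intervals, since they are semialgebraic. Hence $\partial_wh(v_1,w)\le\partial_wh(v_2,w)$. Integration over $w$ gives

$$h(v_1,w_2)+h(v_2,w_1)\le h(v_1,w_1)+h(v_2,w_2).\qquad\square$$

Let $G=(G_i)$ be a family of nonempty finite sets $G_i\subseteq[\underline v_i,\bar v_i]$. Let $\mathcal F_G$ be the part of $\mathcal F$ with $v_i\in G_i$ for all $i$. Define $\mathcal R(G)$ as the set of solutions of (1a)–(1b) for which the following SOC system is solvable in $\nu,\mu\ge0$ and complex $Y$, with $\alpha\in G_i$ and $\beta\in G_k$:

$$\sum_\alpha\nu_i^\alpha=1,\qquad v_i=\sum_\alpha\alpha\,\nu_i^\alpha,\tag{15a}$$

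$$\sum_\beta\mu_{ik}^{\alpha\beta}=\nu_i^\alpha,\qquad \sum_\alpha\mu_{ik}^{\alpha\beta}=\nu_k^\beta,\qquad W_{ik}=\sum_{\alpha,\beta}Y_{ik}^{\alpha\beta},\tag{15b}$$

$$|Y_{ik}^{\alpha\beta}|\le\mu_{ik}^{\alpha\beta}\sqrt{\alpha\beta},\qquad 2\,\mathrm{Re}\,Y_{ik}^{\alpha\beta}\ge\mu_{ik}^{\alpha\beta}\left(\alpha+\beta-M_{ik}(\alpha)\right).\tag{15c}$$

Different branches interact only through the bus distributions $\nu_i$. No constraint refers to a cycle.

**Theorem 3.** Let (12) hold on a network of arbitrary topology.

(a) $\mathcal R(G)=CH(\mathcal F_G)$ for every $G$. Consequently, a solution of (1a)–(1b) belongs to $CH(\mathcal F)$ if and only if (15) is solvable for some finitely supported distributions $\nu_i$ on $[\underline v_i,\bar v_i]$.

(b) Let (3) hold with $v_i^{nom}=1$ p.u. at all buses. Put

$$\sigma_{ik}=|z_{ik}|\bar S_{ik},\qquad \bar v=\max_i\bar v_i,\qquad \eta=\frac{\min_{ik}\sigma_{ik}}{3\sqrt{\bar v}}.$$

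Let $x^0\in CH(\mathcal F)$ be the point with $v_i=1$ and $W_{ik}=1-\sigma_{ik}^2/(4\bar v)$. Let $0<\varepsilon<1$. If each $G_i$ contains $\underline v_i,\bar v_i$ and has gaps at most $\varepsilon\eta$, then

$$(1-\varepsilon)\,CH(\mathcal F)+\varepsilon x^0\ \subseteq\ \mathcal R(G)\ \subseteq\ CH(\mathcal F).\tag{16}$$

It suffices to take $|G_i|\le2+(\bar v_i-\underline v_i)/(\varepsilon\eta)$. Then (15) has size $O(|L|\varepsilon^{-2})$, with a constant depending only on $\eta$ and the voltage limits.

(c) Let (3) hold, and let $\mathcal C$ be the relaxation (1a), (1b), (2), (4) of [1]. Let $\mathcal F^+$ be $\mathcal F$ with each $\bar S_{ik}$ multiplied by $\kappa_i=(\bar v_i+v_i^{nom})/(2\sqrt{\bar v_iv_i^{nom}})$. Then

$$CH(\mathcal F)\subseteq\mathcal C\subseteq CH(\mathcal F^+).$$

In particular, $CH(\mathcal F)=\mathcal C$ if $v_i^{nom}=\bar v_i$ at all buses.

**Proof.** (a)(i) $CH(\mathcal F_G)\subseteq\mathcal R(G)$. Every point of $\mathcal F_G$ satisfies (15) with point masses, and $\mathcal R(G)$ is convex.

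(a)(ii) $CH(\mathcal F_G)\supseteq\mathcal R(G)$. Fix a point of $\mathcal R(G)$ and its distributions $\nu_i$. For each branch separately, choose $(\mu,Y)$ to maximize $\sum\alpha\beta\,\mu^{\alpha\beta}$ over the compact set defined by (15b)–(15c).

Suppose that $\mu$ is positive at both $(\alpha_1,\beta_2)$ and $(\alpha_2,\beta_1)$, where $\alpha_1<\alpha_2$ and $\beta_1<\beta_2$. The ratios $y_{12},y_{21}$ of $Y$ to $\mu$ at these pairs lie in $D(\alpha_1,\beta_2)$ and $D(\alpha_2,\beta_1)$. By Proposition 3,

$$y_{12}+y_{21}=y_{11}+y_{22}\qquad\text{for some } y_{jj}\in D(\alpha_j,\beta_j).$$

For small $\delta>0$, subtract $\delta(1,y_{12})$ and $\delta(1,y_{21})$ from $(\mu,Y)$ at the two given pairs. Add $\delta(1,y_{jj})$ at $(\alpha_j,\beta_j)$ for $j=1,2$. This preserves (15b)–(15c) and raises the objective by $\delta(\alpha_2-\alpha_1)(\beta_2-\beta_1)>0$, a contradiction.

Hence, for all $\alpha_0,\beta_0$, at least one of the sets $\{\alpha\le\alpha_0,\beta>\beta_0\}$ and $\{\alpha>\alpha_0,\beta\le\beta_0\}$ has zero mass. The distribution function of $\mu_{ik}$ is therefore the minimum of those of $\nu_i$ and $\nu_k$.

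Let $\omega$ be uniform on $(0,1)$, and let $v_i(\omega)$ be the quantile function of $\nu_i$. By the preceding paragraph, $(v_i(\omega),v_k(\omega))$ has distribution $\mu_{ik}$ for all branches simultaneously. Let $W_{ik}(\omega)$ be the ratio $Y_{ik}/\mu_{ik}$ at this pair. By (15c) and (∗), the resulting random point lies in $CH(\mathcal F_G)$ almost surely. It takes finitely many values, and by (15a)–(15b) its mean is the given point.

The last sentence of (a) follows because any convex combination involves only finitely many voltage values.

(b) The second inclusion follows from (a). For the first, use the linear coordinates $(v,m,b)$ with $b_{ik}=\mathrm{Im}\,W_{ik}$. Omitting branch indices, the condition $W\in D(v_i,v_k)$ reads

$$|W|\le\sqrt{v_iv_k},\qquad m\le\sigma^2,\qquad v_im\le\sigma^2.\tag{17}$$

The first of these conditions is convex. Here $x^0=(\mathbf 1,m^0,0)$ with $m^0=\sigma^2/(2\bar v)$. By (12), $\sigma\le1$, so $m^0\le1/2$ and $\eta\le1/3$.

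For $b=0$, the first condition is $(v_i-v_k)^2\le m(2v_i+2v_k-m)$. It holds at $(\mathbf 1+\Delta,m^0,0)$ whenever $\|\Delta\|_\infty\le\eta$. Indeed, the left side is then at most $4\eta^2\le m^0$, and the right side is at least $m^0(8/3-1/2)$. Taking $\Delta=0$ and using (∗) confirms that $x^0\in CH(\mathcal F)$.

Let $x=(v,m,b)\in\mathcal F$ and $(\hat v,\hat m,\hat b)=(1-\varepsilon)x+\varepsilon x^0$. The vector $\hat v$ is a convex combination of vectors $g\in\prod_iG_i$ with $\|g-\hat v\|_\infty\le\varepsilon\eta$. By (∗), it suffices to check (17) at each point $(g,\hat m,\hat b)$.

This point equals $(1-\varepsilon)x+\varepsilon(\mathbf 1+\Delta,m^0,0)$ with $\Delta=(g-\hat v)/\varepsilon$. So the first two conditions follow by convexity. For the third, note that $\hat v_im=(1-\varepsilon)v_im+\varepsilon m\le\sigma^2$ and $\hat v_im^0\le\sigma^2/2$. Therefore

$$g_i\hat m\le\hat v_i\hat m+\varepsilon\eta\sigma^2\le\left(1-\tfrac\varepsilon2+\varepsilon\eta\right)\sigma^2\le\sigma^2.$$

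Thus $(1-\varepsilon)\mathcal F+\varepsilon x^0\subseteq CH(\mathcal F_G)$. Taking hulls proves (16).

(c) The first inclusion holds because (4) is valid. By the arithmetic–geometric mean inequality, the linear cut in (4) gives

$$v_i\ell_{ik}\le\frac{\bar\ell_{ik}(\bar v_i+v_i^{nom})^2}{4\bar v_i}=\kappa_i^2\bar S_{ik}^2.$$

So every point of $\mathcal C$ satisfies the hypothesis of (∗) for the enlarged ratings. □

On a tree, joining branch distributions with matching marginals is a standard operation. Proposition 3 is what makes it possible on networks with cycles. The equality case of (c) is closely related to the sign conditions of [9], [10].

## III. APPLICATION: CONVEX RELAXATIONS OF SCHEDULING PROBLEMS

### A. Tighter Relaxations

In the storage scheduling problem of [1], the constraints (4) can be replaced by (8) in each period. The problem remains an SOC program of linear size, and its lower bound cannot decrease. Under the hypotheses of Theorem 3(b), one can also impose

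$$(1-\varepsilon)x+\varepsilon x^0\in\mathcal R(G).\tag{18}$$

By (16), this constraint is valid for $\mathcal F$. It confines $x$ to the dilation of $CH(\mathcal F)$ about $x^0$ by the factor $1/(1-\varepsilon)$.

The storage model of [1] contains the loss equation $p^{loss}v=r^{eq}p^2+r^{Cvt}q^2$ and the converter limit $p^2+q^2\le(\bar S^{DES})^2$. For positive resistances, Proposition 2 shows that its hull is SOC representable over any polytope of operating limits with $v>0$.

### B. Discussion

**Form of the descriptions.** Theorem 1 is explicit. Theorem 2 is an existence result, because [16] does not give explicit representations. The exact description in Theorem 3(a) ranges over distributions and is not a single finite conic system. No exact finite conic formulation of $CH(\mathcal F)$ is claimed outside the equality case of Theorem 3(c).

**Size of the effect.** Theorem 3(c) bounds what any convexification of (1)–(2) can gain over [1], independently of the network size. For a $\pm5\%$ voltage band, $\kappa_i<1.0012$, so the gap corresponds to less than $0.12\%$ of the power ratings.

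**Further constraints.** Intersecting these hulls with injection limits gives a relaxation, which need not be the hull of the constrained problem. Such problems are NP-hard already on trees [19]. In meshed networks, (1) is itself the angle relaxation of the AC equations [3].

## IV. CASE STUDY

The following cases are verified by hand; no numerical experiments are reported. All branches have $z=0.01+0.01\mathrm{j}$ and $\bar S=\bar\ell=1$. All buses have $v^{nom}=1$ and $0.81\le v\le1.21$. The linear cut in (4) is then $1.21\ell+v\le2.21$.

The values $S=\pm1$ are extreme points of the unit disc. If a convex combination of feasible points has such a flow on branch $ik$, every point in the combination has that flow, and hence has $\ell_{ik}=1/v_i$. All three points below belong to the relaxation $\mathcal C$ of [1].

1) *Two branches leaving one bus.* Take $v_1=1.1$, $S_{12}=S_{13}=1$, $\ell_{12}=110/121$ and $\ell_{13}=111/121$. Every point of a convex combination would have $\ell_{12}=\ell_{13}$. So this point is excluded by Theorem 1.

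2) *One branch.* Take $v_1=1.1$, $S_{12}=-1$ and $\ell_{12}=111/121$. The cut is tight, so every point of a convex combination would have $1.21/v_1+v_1=2.21$, that is, $v_1\in\{1,1.21\}$. The value $1.21$ must occur, but it gives $v_2>1.23$. So this point is excluded by the hull of Theorem 2.

3) *Two branches in series.* Take $v_1=1.1$, $S_{12}=S_{23}=1$ and $\ell_{12}=1/v_1$, so that $v_2\approx1.0802$. Let

$$\ell_{23}=\tfrac12\left[(v_2-0.05)^{-1}+(v_2+0.05)^{-1}\right]>1/v_2.$$

Branch 12 is feasible, and branch 23 is the average of two feasible branch states. So the point lies in the hulls of Theorems 1 and 2. In any convex combination of points of $\mathcal F$, however, strict convexity of $1/v$ would force $v_1$ to be constant. Then $v_2$ would be constant and $\ell_{23}=1/v_2$. The point therefore lies outside the compact set $CH(\mathcal F)$, and (18) excludes it for small $\varepsilon$.

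## V. CONCLUSIONS AND FUTURE WORK

The convex hull theorem of [1] has been extended to all quadratic equations of a network, to a branch with limits at both ends, and to the entire *DistFlow* model. One shared scalar per bus suffices to convexify the quadratic equations jointly. One shared distribution per bus suffices for the entire model, on any topology. An explicit formula for the hull in Theorem 2 and an extension to branches with shunt elements are left for future work.

## VI. APPENDIX

**Theorem 1 for arbitrary ratings**

The thresholds $\bar S_{ik}^2/\bar\ell_{ik}$ cut $[\underline v_i,\bar v_i]$ into at most $d+1$ closed intervals. Consider one of them, $[v_-,v_+]$, and divide $v$ by $v_-$, so that $1\le v\le T:=v_+/v_-$. Each branch is of one of two types.

- *Power-limited* (threshold at most $v_-$). The current limit is redundant. After dividing $(S,\ell)$ by $(\bar S,\bar S^2/v_-)$, the constraints are $|S|^2=v\ell\le1$.
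- *Current-limited* (threshold at least $v_+$). The power limit is redundant. After dividing $(S,\ell)$ by $(\sqrt{v_-\bar\ell},\bar\ell)$, the constraints are $|S|^2=v\ell\le v$.

The hull of this part of $\Omega_i$ is described, with shared variables $u,r,\gamma$, by

$$1\le v\le T,\qquad u\le1-\frac{v-1}{T},\tag{19a}$$

$$(v-1,\gamma,1-u)\in\mathcal K,\qquad (v-r,\ v-1,\ v-1+\gamma)\in\mathcal K,\tag{19b}$$

$$(S_k,\ell_k)\in\begin{cases}\Lambda(v,1,u),&k\text{ power-limited},\\ \Lambda(v,r,1),&k\text{ current-limited}.\end{cases}\tag{19c}$$

(i) *Every feasible point satisfies (19).* Take $u=1/v$, $r=\sqrt v$ and $\gamma=(v-1)/\sqrt v$. Then (19a) holds, and both cone inequalities in (19b) hold with equality. Proposition 1(a), with $c=1$ or $c=\sqrt v$, gives (19c).

(ii) *Every solution of (19) lies in the hull.* If $uv\le1$, each branch lies in $C(v,1)$ or $C(v,\sqrt v)$ according to its type. The point then lies in the hull of the slice at voltage $v$.

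If $uv>1$, define $t\in(v,T]$ and $\lambda$ as in (9). The first cone in (19b) gives $\gamma\le(v-1)/\sqrt t$. The second then gives

$$v-r\ge\frac{(v-1)\sqrt t}{\sqrt t+1}=\lambda(t-\sqrt t),\qquad\text{that is,}\qquad r\le1-\lambda+\lambda\sqrt t.$$

Since $\Lambda$ grows with $r$, Proposition 1(b) applies to the current-limited branches with $c=\sqrt t$. It applies to the power-limited branches with $c=1$. The same $t$ and $\lambda$ serve all branches. The point is therefore a convex combination of points in the hulls of the slices at voltages $1$ and $t$.

Each system (19) has size $O(d)$. After the scalings are undone, the standard formulation [18] for the hull of a union of at most $d+1$ such compact sets has size $O(d^2)$. □
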